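\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Mirr}{Mirr}

\title{A Tangent-Plane Proof for Switching Subgradient Schemes with an Inexact Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Titov, Stonyakin, Alkousa, Ablaev and Gasnikov showed that switching Mirror Descent returns an $(\varepsilon+\delta)$-solution of a convex programming problem whose objective and constraint admit a $(\delta,\phi,V)$-model. We give a simpler proof, for the same algorithm and with the same constants. Every iterate, including the starting point, minimizes the gap between the reference function and a concave minorant of it. The tangent plane at such a point lies above the minorant, and the theorem follows by one summation. The proof needs no three-point identity, no separate estimate for the starting point, and no convexity of the reference function.
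\end{abstract}

\section*{Introduction}

Many convex problems fail the classical Lipschitz conditions but satisfy similar conditions relative to a suitable reference function $d$. Distances are then measured by the \emph{Bregman divergence}, the gap between $d$ and its tangent plane:
\begin{equation}\label{tangent}
V_d(y,x)=d(y)-\ell_x(y),\qquad \ell_x(y)=d(x)+\langle\nabla d(x),y-x\rangle .
\end{equation}
This approach was developed for smooth problems in \cite{BBT,LFN} and for non-smooth problems in \cite{Lu,Teboulle}. Titov, Stonyakin, Alkousa, Ablaev and Gasnikov \cite{TSAAG} extended the non-smooth theory to inexact models and functional constraints. Their main result, \cite[Theorem~1.1]{TSAAG}, bounds the error of a method that steps on the objective at nearly feasible points and on the constraint elsewhere. The purpose of this paper is to simplify its proof.

Switching is due to Polyak \cite{Polyak}, and Mirror Descent to Nemirovski and Yudin \cite{NY}. The usual analysis \cite{BT} follows the divergence $V_d(x^*,x^k)$ by means of the three-point identity of Chen and Teboulle \cite{CT}. It was applied to switching schemes in \cite{Bay} and \cite{TSAAG}, which are the closest earlier works. Later papers treat relatively strongly convex online problems \cite{Sav} and variational inequalities \cite{VI}. For the theorem considered here, the simplest earlier proof known to us is still that of \cite{TSAAG}.

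We follow a sequence of auxiliary functions whose minimizers are the iterates. This general idea comes from Nesterov's estimate functions and dual averaging \cite{Nesterov}. Related dual descriptions are given in \cite{GP,JKM} for Bregman methods and in \cite{GL} for the Euclidean switching method. Our only lemma is a form of the first-order optimality condition. It can also be seen as a differentiable version of the classical sandwich theorem \cite{BL}.

Section~\ref{sec:main} contains the statement and the whole proof. Section~\ref{sec:lip} derives the estimates for relatively Lipschitz-continuous functions, and Section~\ref{sec:compare} compares the proof with the earlier one. The contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~1.1]{TSAAG} from the definitions, using one property of tangent planes. The proof also shows that the output is well defined.
\item We recover \cite[Theorems~2.1 and~2.2]{TSAAG} and observe that convexity of the reference function is not needed for the main estimate.
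\end{itemize}

\section{Tangent Planes and Mirror Descent for an Inexact Model}\label{sec:main}

Let $Q$ be a closed convex subset of a finite-dimensional normed space, let $f,g:Q\to\mathbb R$ be convex, and let $x^*$ solve
\begin{equation}\label{problem}
\min\{f(x):\ x\in Q,\ g(x)\le0\}.
\end{equation}
The reference function $d:Q\to\mathbb R$ is convex and differentiable. Its additive constant is chosen so that $d\ge0$ on $Q$. Some such normalization is implicit in \cite{TSAAG} and is necessary; see Remark~\ref{rem:norm}.

Let $\phi$ be a strictly increasing function on $\mathbb R$ or on $[0,\infty)$, with $\phi(0)=0$. Its conjugate is $\phi^*(h)=\sup_t\{ht-\phi(t)\}$, where $t$ ranges over the domain of $\phi$.

\begin{definition}[\cite{TSAAG}]\label{def:model}
Let $\delta\ge0$. A $(\delta,\phi,V)$-model of $F:Q\to\mathbb R$ is a real function $\psi(y,x)$, convex in $y$, such that $\psi(x,x)=0$ and
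\begin{equation}\label{model}
F(x)-F(y)\ \le\ -\psi(y,x)\ \le\ \phi^{-1}\bigl(V_d(y,x)\bigr)+\delta
\qquad\text{for all }x,y\in Q.
\end{equation}
\end{definition}

For $h>0$ and $t=\phi^{-1}(V_d(y,x))$, the definition of $\phi^*$ gives $ht\le\phi^*(h)+d(y)-\ell_x(y)$. Hence the second inequality in \eqref{model} supplies a concave minorant of $d$:
\begin{equation}\label{minorant}
\ell_x(y)-h\psi(y,x)-h\delta-\phi^*(h)\ \le\ d(y)\qquad\text{for all }y\in Q.
\end{equation}
For linear $\psi$, quadratic $\phi$ and $\delta=0$, this is a rearrangement of Lu's inequality \cite[Proposition~3.1]{Lu}; see also \cite{Teboulle}.

The Mirror Descent step is
\[
\Mirr_h(x,\psi)\in\argmin_{y\in Q}\{h\psi(y,x)+V_d(y,x)\}.
\]
In other words, \emph{it minimizes the gap between the two sides of \eqref{minorant}}. As in \cite{TSAAG}, the minimizers that the method asks for are assumed to exist. Any choice among them is allowed.

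\begin{lemma}[Tangent Lemma]\label{lem}
Let $c:Q\to\mathbb R$ be concave with $c\le d$, and let $z$ minimize $d-c$ on $Q$. Then $c\le\ell_z$ on $Q$.
\end{lemma}

\begin{proof}
Let $y\in Q$ and $z_t=z+t(y-z)$, where $0<t\le1$. By minimality and then concavity,
\[
d(z_t)-d(z)\ \ge\ c(z_t)-c(z)\ \ge\ t\bigl(c(y)-c(z)\bigr).
\]
Divide by $t$ and let $t\downarrow0$ to get $c(y)\le c(z)+\langle\nabla d(z),y-z\rangle\le\ell_z(y)$.
\end{proof}

Algorithm~\ref{alg} is Algorithm~1 of \cite{TSAAG}. The sets $I$ and $J$ record its productive and non-productive steps.

\begin{algorithm}[htb]
\caption{Switching Mirror Descent with an inexact model \cite{TSAAG}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon,h^f,h^g,\Theta_0>0$ and $\delta\ge0$.
\STATE Choose $x^0\in\argmin_{Q}d$, and set $I=J=\emptyset$, $N=0$.
\REPEAT
\IF{$g(x^N)\le\varepsilon+\delta$}
\STATE $x^{N+1}=\Mirr_{h^f}(x^N,\psi_f)$; add $N$ to $I$.
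\ELSE
\STATE $x^{N+1}=\Mirr_{h^g}(x^N,\psi_g)$; add $N$ to $J$.
\ENDIF
\STATE $N\leftarrow N+1$.
\UNTIL{$\Theta_0^2\le|I|\bigl(\varepsilon h^f-\phi_f^*(h^f)\bigr)+|J|\bigl(\varepsilon h^g-\phi_g^*(h^g)\bigr)$.}
\ENSURE $\widehat x=\frac1{|I|}\sum_{k\in I}x^k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1.1]{TSAAG}}]\label{thm}
Let the convex functions $f$ and $g$ have a $(\delta,\phi_f,V)$-model $\psi_f$ and a $(\delta,\phi_g,V)$-model $\psi_g$, and let $d(x^*)\le\Theta_0^2$. When Algorithm~\ref{alg} stops, $I$ is non-empty and
\[
f(\widehat x)-f(x^*)\le\varepsilon+\delta,\qquad g(\widehat x)\le\varepsilon+\delta .
\]
\end{theorem}

\begin{proof}
Let $F_k\in\{f,g\}$ be the function used at step $k$, and let $h_k,\psi_k,\phi_k$ be its data. Each $\phi_k^*(h_k)$ is finite, since the algorithm stops. Put
\[
c_0=0,\qquad c_{k+1}(y)=\ell_{x^k}(y)-h_k\psi_k(y,x^k)-h_k\delta-\phi_k^*(h_k)\quad(0\le k<N).
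\]
By $d\ge0$ and \eqref{minorant}, every $c_k$ is a concave minorant of $d$. By construction, $x^k$ minimizes $d-c_k$. So $\ell_{x^k}\ge c_k$ by Lemma~\ref{lem}, and the first inequality in \eqref{model} gives
\[
c_{k+1}(x^*)\ \ge\ c_k(x^*)+h_k\bigl(F_k(x^k)-F_k(x^*)-\delta\bigr)-\phi_k^*(h_k).
\]
Sum over $k$. Since $c_0=0$ and $c_N(x^*)\le d(x^*)\le\Theta_0^2$, we get
\begin{equation}\label{sum}
\sum_{k<N}h_k\bigl(F_k(x^k)-F_k(x^*)-\delta\bigr)\ \le\ \Theta_0^2+\sum_{k<N}\phi_k^*(h_k).
\end{equation}
The stopping rule says that the right side is at most $\varepsilon\sum_{k<N}h_k$. Therefore
\[
\sum_{k<N}h_k\bigl(F_k(x^k)-F_k(x^*)-\varepsilon-\delta\bigr)\le0 .
\]
Each term with $k\in J$ is strictly positive, because $g(x^k)>\varepsilon+\delta$ and $g(x^*)\le0$. As $N\ge1$, it follows that $I\ne\emptyset$ and that the mean of $f(x^k)$ over $I$ is at most $f(x^*)+\varepsilon+\delta$. Also $g(x^k)\le\varepsilon+\delta$ for all $k\in I$. Both bounds pass to $\widehat x$ by convexity.
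\end{proof}

\begin{remark}[Normalization of $d$]\label{rem:norm}
The proof in \cite{TSAAG} passes from $d(x^*)\le\Theta_0^2$ to $V_d(x^*,x^0)\le\Theta_0^2$. This relies on the convention $\min_Qd=0$, which is explicit in \cite{Bay}. Theorem~\ref{thm} also covers the case where only $V_d(x^*,x^0)\le\Theta_0^2$ is assumed. Indeed, one may replace $d$ by $V_d(\cdot,x^0)$, which is non-negative, is minimal at $x^0$ and has the same divergence.

With no normalization the statement is false. Take $Q=\mathbb R$, $d(x)=x^2/2-50$, $f(x)=|x-10|$ and $g\equiv-1$, with linear models and $\phi_f(t)=\phi_g(t)=t^2/2$ for $t\ge0$. Let $\varepsilon=\delta=h^f=h^g=1$ and $\Theta_0^2=1/2\ge d(10)$. The method stops after one step and returns $\widehat x=0$, whose error is $10>\varepsilon+\delta$.
\end{remark}

\section{The Case of a Relative Lipschitz Condition}\label{sec:lip}

Now suppose that $f$ and $g$ have models with $\phi_f(t)=t^2/(2M_f^2)$ and $\phi_g(t)=t^2/(2M_g^2)$ for $t\ge0$, where $M_f,M_g>0$. For $F\in\{f,g\}$ this gives
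\[
-\psi_F(y,x)\le M_F\sqrt{2V_d(y,x)}+\delta,\qquad \phi_F^*(h)=\tfrac12M_F^2h^2 .
\]

\begin{theorem}[{\cite[Theorems~2.1 and~2.2]{TSAAG}}]
Let $d(x^*)\le\Theta_0^2$.
\begin{enumerate}
\item[(a)] In Algorithm~\ref{alg} take $h^f=\varepsilon/M_f$ and $h^g=\varepsilon/M_g$. Replace the test by $g(x^N)\le M_g\varepsilon+\delta$ and the stopping rule by $N\ge2\Theta_0^2/\varepsilon^2$. Then $I\ne\emptyset$ and
\[
f(\widehat x)-f(x^*)\le M_f\varepsilon+\delta,\qquad g(\widehat x)\le M_g\varepsilon+\delta .
\]
\item[(b)] With $h^f=\varepsilon/M_f^2$ and $h^g=\varepsilon/M_g^2$, Algorithm~\ref{alg} stops within $\lceil2M^2\Theta_0^2/\varepsilon^2\rceil$ steps, where $M=\max\{M_f,M_g\}$. Its output satisfies the bounds of Theorem~\ref{thm}.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $M_k$ for the constant of $F_k$.

(a) The derivation of \eqref{sum} used neither the test nor the stopping rule. Its right side is now $\Theta_0^2+N\varepsilon^2/2\le N\varepsilon^2=\sum_{k<N}h_kM_k\varepsilon$. Thus
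\[
\sum_{k<N}h_k\bigl(F_k(x^k)-F_k(x^*)-M_k\varepsilon-\delta\bigr)\le0 .
\]
The terms with $k\in J$ are again strictly positive. So $I\neq\emptyset$, and averaging over $I$ gives both bounds.

(b) Step $k$ adds $\varepsilon h_k-\phi_k^*(h_k)=\varepsilon^2/(2M_k^2)\ge\varepsilon^2/(2M^2)$ to the right side of the stopping rule. This bounds the number of steps, and Theorem~\ref{thm} applies.
\end{proof}

\begin{remark}[Several constraints]
Let $g=\max_{1\le p\le m}g_p$, where each $g_p$ is convex and has its own model. A non-productive step may use any $g_p$ with $g_p(x^k)>\varepsilon+\delta$, with its own step size. The proof of Theorem~\ref{thm} is unchanged if we put $F_k=g_p$ and stop when $\Theta_0^2\le\sum_{k<N}(\varepsilon h_k-\phi_k^*(h_k))$.
\end{remark}

\section{Comparison with the Earlier Proof}\label{sec:compare}

Both proofs use first-order optimality, the definition of $\phi^*$, a summation and averaging. The last step, including the use of strictness to get $I\ne\emptyset$, is the standard one from \cite{Bay}. The proof in \cite{TSAAG}, like that in \cite{Bay}, needs three further ingredients.
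\begin{enumerate}
\item \emph{The three-point identity.} The optimality condition at $x^+=\Mirr_h(x,\psi)$ is rewritten by means of
\[
\langle\nabla d(x^+)-\nabla d(x),y-x^+\rangle=V_d(y,x)-V_d(y,x^+)-V_d(x^+,x),
\]
and the last term is then balanced against $\psi(x^+,x)$. We need no such identity, because Lemma~\ref{lem} concerns one tangent plane and its conclusion is already in the form to be summed.
\item \emph{An estimate at the first point.} The bound $V_d(x^*,x^0)\le d(x^*)$ takes a second optimality argument. For us, $x^0$ is an ordinary iterate, with minorant $c_0=0$.
\item \emph{An estimate at the last point.} The bound $V_d(x^*,x^N)\ge0$ uses convexity of $d$. For us, $c_N\le d$ is the same inequality \eqref{minorant} as at every other step.
\end{enumerate}

The underlying estimate is the classical one. Since $\ell_{x^{k+1}}-\ell_{x^k}=V_d(\cdot,x^k)-V_d(\cdot,x^{k+1})$, the relation $c_{k+1}\le\ell_{x^{k+1}}$ recovers the one-step inequality of \cite[Lemma~1.1]{TSAAG}. The simplification is in how that estimate is obtained and summed.

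\begin{remark}[Non-convex reference functions]
Convexity of $d$ is used neither in Lemma~\ref{lem} nor in the proof of Theorem~\ref{thm}. The theorem therefore holds for every differentiable $d\ge0$, with the second inequality in \eqref{model} replaced by \eqref{minorant} at the step sizes $h^f$ and $h^g$. This is a strictly wider class. On $Q=[-1,1]$ and for $\omega\ge\pi$, the function $d(x)=x^2/2+\omega^{-3/2}(1-\cos\omega x)$ is not convex, but $V_d(y,x)\ge(y-x)^2/2-4\omega^{-1/2}$. Hence linear models with slopes in $[-M,M]$ satisfy \eqref{minorant} with $\phi^*(h)=M^2h^2/2$ whenever $4\omega^{-1/2}\le h\delta$.
\end{remark}

\section*{Conclusion}

A $(\delta,\phi,V)$-model provides a concave minorant of the reference function, and a Mirror Descent step finds a tangent plane above that minorant. The main theorem of \cite{TSAAG} follows because these minorants cannot exceed $\Theta_0^2$ at the solution. The same inequality gives the $O(\varepsilon^{-2})$ estimates under a relative Lipschitz condition. The stochastic and online variants in \cite{TSAAG} are not considered here.

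\end{document}
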